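# The Value of a Perfect Forecast in Robust Revenue Management Under the Multinomial Logit Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In unconstrained static assortment optimization under the multinomial logit model, a firm that is told the true parameters can guarantee no more revenue than a firm that knows only the uncertainty set. We ask what this information is worth when capacity is limited and each period has its own uncertainty set. Our measure is the ratio between the value of the robust dynamic program and the worst case revenue of a firm that is told all future parameters. On a single leg with $C$ units, the ratio is at least $1-(1-1/C)^C$, and this constant is best possible. On any network, we identify the limit of the robust value as the capacities and the lengths of $K$ seasons grow proportionally, where a season is a block of periods with a common uncertainty set. The limit is a minimum over martingale bid prices, and it can lie strictly below the worst case of the choice-based linear program. The infimum of the limiting ratio is $1-(1-1/K)^K$ on a single leg and $1/K$ over all networks. With $m$ resources and any number of seasons, the infimum of the ratio is $1/m$ for unit capacities, and it is $(1+o(1))/\ln m$ as $m\to\infty$ when the capacities grow faster than $\ln m$.

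## 1. Introduction

A firm that is unsure about customer preferences faces two difficulties. The preferences may be unfavorable, and the firm has to act without knowing what they are. The results of Rusmevichientong and Topaloglu (2012) imply that, in the static multinomial logit problem, only the first difficulty affects the worst case. Their robust assortment earns, under every parameter vector in the uncertainty set, at least the optimal revenue of the least favorable vector. They also formulate a capacity allocation model with an uncertainty set for each period, and carry much of the static structure over to it. They do not ask whether information remains worthless in that model.

In this paper, we answer this question. Let $J$ be the value of the robust dynamic program. Let $U$ be the worst case expected revenue of an *informed* firm, which is told the parameters of all periods before selling starts. Purchases remain random for both firms. We always have $J\le U$, and $U/J$ is the factor by which a perfect forecast raises the firm's guarantee.

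We consider a single leg in Section 4. With $C$ units of capacity and arbitrary compact uncertainty sets, we prove that
$$J\ \ge\ \big(1-(1-1/C)^C\big)\,U$$
(Theorem 4.1), and that the constant cannot be improved for any $C$ (Theorem 4.2). Thus, a forecast is worthless with one unit, can be worth a factor of $4/3$ with two, and is never worth more than $e/(e-1)$. In contrast with most guarantees in revenue management, this one deteriorates as capacity grows.

Section 5 explains why the gap survives at large scale, and does so for general networks. We divide the horizon into $K$ seasons, each with a fixed uncertainty set, and scale the capacities and the season lengths together. In the limit, $U$ is given by the worst case of the choice-based linear program, whose dual uses one vector of bid prices. We show that the limit of $J$ is given by the same dual objective, minimized over *martingales* of bid prices (Theorem 5.1). The gap persists even if the parameters are fixed in advance and revealed as each season opens. We then determine how large the gap can be in terms of the number of seasons (Theorem 5.6) and the number of resources (Theorem 5.7). The table collects the results.

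| Class of instances | Infimum of $J/U$ |
|---|---|
| One resource with capacity $C$ | $1-(1-1/C)^C$ |
| One resource, $K$ seasons, large scale limit | $1-(1-1/K)^K$ |
| All networks, $K$ seasons, large scale limit | $1/K$ |
| $m$ resources with capacity one | $1/m$ |
| $m$ resources with capacity $c$, as $m\to\infty$ and $c/\ln m\to\infty$ | $(1+o(1))/\ln m$ |

The guarantees place no restriction on the fares. The instances that approach them use extreme preference weights and, on a single leg, one very high fare. Example 5.4 shows a large gap with ordinary fares.

The practical lesson is that, at large scale, ignorance about the current season costs nothing in the worst case, whereas ignorance about later seasons can be expensive. In particular, solving the linear program under its least favorable parameters can overstate what any policy guarantees by a factor of about $\ln m$.

## 2. Literature Review

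The dynamic model of Rusmevichientong and Topaloglu (2012) is a robust version of the single leg model of Talluri and van Ryzin (2004). Later work on minimax equalities for assortments concerns the static problem. Désir et al. (2024) prove such an equality for the Markov chain choice model with row-wise uncertainty, and Wang et al. (2024) study when randomization improves the worst case. Sturt (2026) shows that, under a convexity assumption, the minimax gap of a robust problem measures the value of a belief about the nominal optimum. To our knowledge, the size of this gap in the dynamic logit model has not been studied.

The duality theory for robust dynamic programs (Iyengar, 2005; Nilim and El Ghaoui, 2005) lets nature choose different parameters in different states. A forecast of preferences does not depend on the firm's inventory, so this theory does not give $J=U$. Xin and Goldberg (2013) examine a related distinction between static and dynamic formulations of robust inventory problems. Ball and Queyranne (2009) and Perakis and Roels (2010) compare a policy with an informed benchmark scenario by scenario, while we compare two worst case values.

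The closest quantitative results come from online allocation. Devanur et al. (2019) let an adversary choose the request distribution in each period. With large capacities, they nearly attain the value of the worst distribution used, and their stronger benchmarks require advance information about the chosen distributions. The case $K=1$ of our Theorem 5.1 is a counterpart of their first guarantee. Our contribution is the case $K\ge2$, where the linear program is generally unattainable. Kesselheim and Singla (2020) obtain a tight $\Theta(\log m)$ competitive ratio for adversarial bandits with knapsacks when the optimal value is known. We show that a logarithmic loss arises even when the firm knows every period's uncertainty set and is compared only with the least favorable scenario, and we find the leading constant in our model.

We borrow several tools. The choice-based linear program is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Akan and Ata (2009) obtain martingale bid prices when the law of demand is given; here, the adversary chooses the martingale. The link between martingales and convex envelopes goes back to Aumann and Maschler (1995). Within a season, we learn bid prices online, as in Agrawal and Devanur (2015) and Balseiro et al. (2023), using the dual averaging method of Xiao (2010). The maximal inequality behind the constant $1-(1-1/K)^K$ is that of Hill and Kertz (1983), and our fare ladder follows its extremal martingale. Our exponential bid prices follow Awerbuch et al. (1993), and our nested instance adapts the triangular example of Karp et al. (1990).

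## 3. The Model: Robust and Informed Firms

There are $m$ resources with positive integer capacities $C=(C_1,\dots,C_m)$, and $n$ products. Product $i$ has revenue $r_i>0$ and consumes a nonzero vector $a_i\in\{0,1\}^m$. Let $\bar r=\max_i r_i$. One customer arrives in each period $t=1,\dots,T$. Her preference weights $v$ lie in a nonempty compact set $\mathcal V_t\subset\mathbb R^{n+1}_{++}$. When offered the assortment $S$, she buys $i\in S$ with probability
$$\phi_i(S,v)=\frac{v_i}{v_0+\sum_{\ell\in S}v_\ell}.$$
The case $m=1$ is the model of Rusmevichientong and Topaloglu (2012).

### 3.1 Preliminaries

For net revenues $w\in\mathbb R^n$, define
$$h(\mathcal V,w)=\max_S\min_{v\in\mathcal V}\sum_{i\in S}\phi_i(S,v)\,w_i,$$
and write $h(v,w)$ when $\mathcal V=\{v\}$. The following lemma is essentially contained in Theorems 3.2 and 3.6 of their paper.

**Lemma 3.1 (A Forecast is Worthless in One Period).** *We have $h(\mathcal V,w)=\min_{v\in\mathcal V}h(v,w)\ge0$, and the assortment $\{i:w_i>h(\mathcal V,w)\}$ attains $h(\mathcal V,w)$. Moreover, $h(\mathcal V,w)$ depends only on the positive part of $w$ and is nondecreasing in it.*

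*Proof.* The assortment $S$ earns at least $z$ under $v$ if and only if $\sum_{i\in S}v_i(w_i-z)\ge v_0z$. Hence
$$h(v,w)\ge z\quad\Longleftrightarrow\quad\sum_iv_i(w_i-z)^+\ge v_0z,\tag{1}$$
and in this case $\{i:w_i>z\}$ earns at least $z$ under $v$. This assortment does not depend on $v$. Taking $z=\min_vh(v,w)$ gives $h(\mathcal V,w)\ge z$, and the reverse inequality is immediate. The empty assortment shows that $z\ge0$. The last assertion follows from (1) for $z\geq 0$. ∎

For a function $\Phi$ of the inventory $x$, define
$$\Gamma_{\mathcal V}\Phi(x)=\max_{S\subseteq\{i:\,a_i\le x\}}\ \min_{v\in\mathcal V}\Big\{\sum_{i\in S}\phi_i(S,v)\big(r_i+\Phi(x-a_i)\big)+\Big(1-\sum_{i\in S}\phi_i(S,v)\Big)\Phi(x)\Big\}.$$
This operator is monotone in $\Phi$. By Lemma 3.1,
$$\Gamma_{\mathcal V}\Phi(x)=\Phi(x)+h(\mathcal V,w),\qquad w_i=\begin{cases}r_i-\Phi(x)+\Phi(x-a_i)&\text{if }a_i\le x,\\0&\text{otherwise.}\end{cases}\tag{2}$$

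The robust value functions are $J_{T+1}=0$ and $J_t=\Gamma_{\mathcal V_t}J_{t+1}$, and we set $J=J_1(C)$. This is the largest expected revenue that a policy can guarantee against an adversary who chooses each $v_t\in\mathcal V_t$ after seeing the history (Iyengar, 2005).

A *scenario* is a sequence $\sigma=(v_1,\dots,v_T)\in\mathcal V_1\times\dots\times\mathcal V_T$. Let $J^\sigma_t$ be the value functions obtained by replacing each $\mathcal V_t$ with $\{v_t\}$. The informed firm guarantees
$$U=\min_\sigma J_1^\sigma(C).$$

For bid prices $\delta\in\mathbb R^m_+$, let $w_i(\delta)=r_i-a_i\cdot\delta$ and $H_t(\delta)=h(\mathcal V_t,w(\delta))$. The function $H_t$ is continuous, nonnegative and nonincreasing. We call the assortment in Lemma 3.1 that attains $H_t(\delta)$ the *robust assortment for $\delta$*. Define
$$L=\min_{\delta\ge0}\Big\{C\cdot\delta+\sum_{t=1}^TH_t(\delta)\Big\}.\tag{3}$$
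Truncating a coordinate of $\delta$ at $\bar r$ does not change the positive part of $w(\delta)$, so the minimum is attained in $D=[0,\bar r]^m$.

By Lemma 3.1, $L=\min_\sigma L^\sigma$, where $L^\sigma=\min_{\delta\in D}\{C\cdot\delta+\sum_th(v_t,w(\delta))\}$ is the dual of the choice-based linear program for $\sigma$. Backward induction with (2) gives $J_t^\sigma(x)\le x\cdot\delta+\sum_{s\ge t}h(v_s,w(\delta))$ for every $\delta\geq 0$. Therefore,
$$J\le U\le L.$$

If each $\mathcal V_t$ has an element that minimizes all the ratios $v_i/v_0$ at once, then (1) shows that this element is worst for every $w$, and so $J=U$. Rectangular sets have this property. So do the sets in the dynamic experiments of Rusmevichientong and Topaloglu (2012), where one customer type has the smaller weight for every product. A gap can appear only when the worst parameter vector depends on the value of capacity.

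### 3.2 Two Limiting Customers

Our examples use two limits of the logit model as $\eta\downarrow0$. When needed, a premium product $*$ has revenue $1/\eta$. All other revenues are fixed.

- A **buyer** for a set $E$ of ordinary products has $v_0=\eta$, $v_i=1$ for $i\in E$, and $v_i=\eta^3$ otherwise. In the limit, she buys an offered product in $E$ if there is one, and yields nothing otherwise.
- A **windfall** of size $g>0$ has $v_0=1$, $v_*=g\eta$, and $v_i=\eta^3$ otherwise. In the limit, she consumes no capacity, and she yields expected revenue $g$ if the premium product is offered. The firm needs a unit in stock to make this offer.

For each assortment, the expected revenue and the purchase probabilities converge to those just described. With finite uncertainty sets, $J$ and $U$ are continuous functions of these finitely many numbers. The functions $H_t$ converge uniformly on bounded sets. The value $L$ also converges, because minimizers in (3) satisfy $C\cdot\delta\le\sum_tH_t(0)$. We may therefore bound infima over logit instances by computing with the limiting customers.

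## 4. A Single Leg Model: The Exact Value of a Forecast

In this section, $m=1$. Let $\Delta J_t(x)=J_t(x)-J_t(x-1)$. For $x\ge1$, equation (2) reads
$$J_t(x)=J_{t+1}(x)+H_t(\Delta J_{t+1}(x)).\tag{4}$$
We use Theorem 4.1 of Rusmevichientong and Topaloglu (2012), which gives $\Delta J_{t+1}(x)\le\Delta J_t(x)$ for $1\le x\le C$ and $1\le t\le T$. In particular, these differences are nonnegative.

The adversary in (4) has one response for each period and each inventory level. Freezing the inventory level turns these responses into a scenario. The proof below shows that one of the resulting $C$ scenarios holds the informed firm close to $J$.

**Theorem 4.1 (Single Leg Guarantee).** *For every single leg instance with capacity $C$, we have $J\ge\big(1-(1-1/C)^C\big)U$.*

*Proof.* Fix $x\in\{1,\dots,C\}$ and let $d=\Delta J_1(x)$. By Lemma 3.1, we can choose $v_t\in\mathcal V_t$ with
$$h\big(v_t,w(\Delta J_{t+1}(x))\big)=H_t(\Delta J_{t+1}(x)).$$
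Let $\sigma=(v_1,\dots,v_T)$. Define $\Phi_t(0)=0$ and
$$\Phi_t(y)=J_t(x)+(y-1)\,d\qquad\text{for }y\ge1.$$

We show by backward induction that $J_t^\sigma\le\Phi_t$. This is clear for $t=T+1$, and also at $y=0$. For $y\ge1$, the difference $\Phi_{t+1}(y)-\Phi_{t+1}(y-1)$ equals $J_{t+1}(x)$ if $y=1$, and equals $d$ otherwise. Both numbers are at least $\Delta J_{t+1}(x)$. Hence, by (2) and (4),
$$J_t^\sigma(y)\le\Gamma_{\{v_t\}}\Phi_{t+1}(y)\le\Phi_{t+1}(y)+H_t(\Delta J_{t+1}(x))=\Phi_t(y).$$

It follows that $U\le\Phi_1(C)=C\,J_1(x)-(C-1)J_1(x-1)$, or equivalently,
$$U-J_1(x)\le(1-1/C)\,\big(U-J_1(x-1)\big).$$
Applying this inequality for $x=1,\dots,C$, with $J_1(0)=0$, gives $U-J\le(1-1/C)^CU$. ∎

To show that the constant is sharp, we construct a **fare ladder** with $K\ge2$ steps. Let $p_0=0$ and, for $k=1,\dots,K$, let
$$p_k=(1-1/K)^{K-k},\qquad g_k=p_k-p_{k-1}.$$
For $k\ge2$, we have $g_k=p_k/K=p_{k-1}/(K-1)$. The uncertainty set of step $k$ has two elements: a buyer for a product with revenue $p_k$, and a windfall of size $g_k$. Its function $H$ is
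$$H^k(\delta)=\min\{g_k,(p_k-\delta)^+\},\qquad\text{so that}\qquad\sum_{k=1}^KH^k(\delta)=(1-\delta)^+\quad\text{for }\delta\geq 0.\tag{5}$$

**Theorem 4.2 (The Guarantee is Sharp).** *For every $C$, the infimum of $J/U$ over single leg instances with capacity $C$ is $1-(1-1/C)^C$. This remains true when every uncertainty set has at most two elements.*

*Proof.* The case $C=1$ follows from Theorem 4.1, so let $C\ge2$. Use the ladder with $K=C$. For $k=1,\dots,C$ in this order, season $k$ consists of $C-1$ periods with the uncertainty set of step $k$. One last period brings a known windfall of size one.

Consider any scenario. Let $\delta$ be the $(C-1)$st highest fare among its buyers, or zero if there are fewer than $C-1$ buyers. The informed firm can serve the best $C-1$ buyers, or all of them if there are fewer. It then always holds a unit and collects every windfall. By (5), it earns
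$$(C-1)\delta+\sum_{\text{buyers}}(\text{fare}-\delta)^++\sum_{\text{windfalls}}\text{size}\ \ge\ (C-1)\delta+(C-1)(1-\delta)^++1\ \ge\ C.$$
Thus $U\ge C$.

To compute $J$, let $k(x)=C+2-x$. We claim that, for $t\le T$, we have $\Delta J_t(1)=1$, and that for $2\le x\le C$, the difference $\Delta J_t(x)$ equals $g_{k(x)}$ times the number of periods of season $k(x)$ among $t,\dots,T$. The claim holds for $t=T$. Suppose that it holds for $t+1$, and let $t$ lie in season $k$.

- If $k\ge k(x)$, then $\Delta J_{t+1}(x)\le(C-1)g_{k(x)}=p_{k(x)-1}\le p_{k-1}$. The increment in (4) is $g_k$.
- If $k<k(x)$, which includes the case $x=1$, then $\Delta J_{t+1}(x)=p_{k(x)-1}\ge p_k$. The increment is zero.

The increment is therefore $g_k$ exactly when $x\ge C+2-k$. Only the marginal value with $k(x)=k$ changes, and it grows by $g_k$. This proves the claim.

Consequently, $\Delta J_1(x)=p_{C+1-x}=(1-1/C)^{x-1}$. Summing over $x$ gives $J=C\big(1-(1-1/C)^C\big)$. ∎

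Intuitively, the robust firm does not know whether later revenue will require capacity. If it sells early, then the adversary sends buyers who would have paid more. If it waits, then the adversary sends customers who rarely buy, and the saved units go unused.

## 5. A Network Model: Martingale Bid Prices

We now allow any number of resources. Divide the horizon into $K$ consecutive *seasons*, where season $k$ has $T_k$ periods that share an uncertainty set $\mathcal V^k$. Write $H^k$ for their common function $H_t$. Every instance has this form with $K=T$. Define
$$F=\min\ \mathbb E\Big[C\cdot\delta^K+\sum_{k=1}^KT_k\,H^k(\delta^k)\Big],\tag{6}$$
where the minimum is over finitely supported martingales $(\delta^1,\dots,\delta^K)$ with values in $D$. Restricting (6) to constant martingales gives $L$.

### 5.1 Structural Properties

The main result of this section shows that $F$ plays the same role for the robust firm that $L$ plays for the informed firm.

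**Theorem 5.1 (Martingale Bid Prices Determine the Robust Value).** *For every instance with $K$ seasons,*
$$F-m\bar r\sqrt{KT}\le J\le F\qquad\text{and}\qquad L-\tfrac14m\bar r\sqrt T\le U\le L.$$
*Moreover, there is a distribution over scenarios, each constant within every season, under which no policy earns more than $F$ in expectation, even if each season's parameters are revealed when that season opens.*

Multiplying all capacities and season lengths by $s$ multiplies $F$ and $L$ by $s$, while the errors grow as $\sqrt s$. Thus, $J/U$ tends to $F/L$, which we call the *large scale limit*.

We first put (6) in recursive form. For a bounded lower semicontinuous function $f$ on $D$, let $\operatorname{vex}f(\delta)$ be the minimum of $\mathbb Ef(\xi)$ over finitely supported $\xi\in D$ with mean $\delta$. By Carathéodory's theorem and compactness, this minimum is attained, and $\operatorname{vex}f$ is bounded, convex and lower semicontinuous. Define
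$$G^{K+1}=0,\qquad G^k=\operatorname{vex}\,(T_kH^k+G^{k+1}),\qquad\Psi^k(x)=\min_{\delta\in D}\{x\cdot\delta+G^k(\delta)\}\quad\text{for }x\in\mathbb R^m.$$
Adding a linear function commutes with $\operatorname{vex}$, and $\operatorname{vex}$ preserves minimum values. Hence, for $k\le K$,
$$\Psi^k(x)=\min_{\delta\in D}\{x\cdot\delta+T_kH^k(\delta)+G^{k+1}(\delta)\}.\tag{7}$$

For any martingale, set $\delta^0=\mathbb E\delta^1$. Backward induction gives
$$\mathbb E\Big[\sum_{l\ge k}T_lH^l(\delta^l)\ \Big|\ \delta^0,\dots,\delta^{k-1}\Big]\ge G^k(\delta^{k-1}).$$
Equality holds if every transition uses a distribution that attains the corresponding convex envelope. Therefore, the minimum in (6) is attained and $F=\Psi^1(C)$.

The next lemma lets us ignore availability when we construct policies. Its proof is in Appendix A.

**Lemma 5.2 (Overbooking Does Not Help).** *Suppose that every product may always be offered, and that a final inventory $x\in\mathbb Z^m$ receives the terminal reward $\Psi^{K+1}(x)=-\bar r\sum_j(-x_j)^+$. The robust value of this overbooking problem is $J$.*

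*Proof of Theorem 5.1.* Let $R_t$ and $A_t\in\{0,1\}^m$ denote the revenue and the consumption in period $t$.

*Upper bound on $J$.* Draw an optimal martingale for (6) before selling starts. Throughout season $k$, use a vector that minimizes $h(v,w(\delta^k))$ over $\mathcal V^k$, chosen as a function of $\delta^k$. Reveal $\delta^k$, and hence this vector, when season $k$ opens.

For any policy and any $t$ in season $k$, Lemma 3.1 gives $\mathbb E[R_t-\delta^k\cdot A_t]\le\mathbb EH^k(\delta^k)$. Given $\delta^1,\dots,\delta^k$, the consumption $A_t$ is independent of the later bid prices, so $\mathbb E[\delta^k\cdot A_t]=\mathbb E[\delta^K\cdot A_t]$. Summing over $t$ and using $\sum_tA_t\le C$, we obtain $\mathbb E\sum_tR_t\le F$. This proves the last assertion of the theorem. The optimal robust policy earns at least $J$ in every scenario, so $J\le F$.

*Lower bound on $J$.* We construct a policy for the overbooking problem. Suppose that season $k$ opens with inventory $x$. Number its periods $u=1,\dots,N$, where $N=T_k$. Let
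$$\lambda=\frac{\sqrt N}{\bar r},\qquad\psi(\delta)=\frac{x\cdot\delta+G^{k+1}(\delta)}{N},\qquad Q_u(\delta)=\frac\lambda2\|\delta\|_2^2+u\,\psi(\delta)-\delta\cdot\sum_{s<u}A_s.$$
In period $u$, let $\delta_u$ minimize $Q_u$ over $D$, and offer the robust assortment for $\delta_u$.

Set $P_0=0$ and $P_u=\min_{\delta\in D}\{Q_u(\delta)-\delta\cdot A_u\}$. Since $\psi$ is convex, $Q_u(\delta)\ge Q_u(\delta_u)+\frac\lambda2\|\delta-\delta_u\|_2^2$ on $D$. By definition, we also have $Q_u(\delta_u)\ge P_{u-1}+\psi(\delta_u)$. Using $\|A_u\|_2^2\le m$, we get
$$P_u\ge Q_u(\delta_u)-\delta_u\cdot A_u-\frac m{2\lambda}\ge P_{u-1}+\psi(\delta_u)-\delta_u\cdot A_u-\frac m{2\lambda}.$$
If $x'=x-\sum_uA_u$ is the closing inventory, then $P_N\le\Psi^{k+1}(x')+\lambda m\bar r^2/2$. Summing over $u$ shows that, on every sample path,
$$\Psi^{k+1}(x')\ge\sum_{u=1}^N\big(\psi(\delta_u)-\delta_u\cdot A_u\big)-m\bar r\sqrt N.$$

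Whatever the adversary does, the conditional expectation of $R_u-\delta_u\cdot A_u$ given the past is at least $H^k(\delta_u)$. By (7), $H^k(\delta_u)+\psi(\delta_u)\ge\Psi^k(x)/N$. Therefore, conditionally on the history before the season,
$$\mathbb E\Big[\sum_{u=1}^NR_u+\Psi^{k+1}(x')\Big]\ge\Psi^k(x)-m\bar r\sqrt{T_k}.$$
These inequalities telescope over the seasons. Since $\Psi^1(C)=F$ and $\sum_k\sqrt{T_k}\le\sqrt{KT}$, Lemma 5.2 gives $J\ge F-m\bar r\sqrt{KT}$.

*Bounds on $U$.* We already know that $U\le L$. Fix a scenario $\sigma$. Consider overbooking policies that draw the assortments independently from distributions $\pi_1,\dots,\pi_T$, and let $Y=\sum_tA_t$. The minimax theorem, applied to $\delta\in D$ and $\pi$, gives
$$L^\sigma=\max_\pi\Big\{\mathbb E\sum_tR_t-\bar r\sum_j(\mathbb EY_j-C_j)^+\Big\}.$$
Each $Y_j$ has variance at most $T/4$. Hence
$$\mathbb E(Y_j-C_j)^+\le(\mathbb EY_j-C_j)^++\tfrac12\mathbb E|Y_j-\mathbb EY_j|\le(\mathbb EY_j-C_j)^++\tfrac14\sqrt T.$$
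Lemma 5.2, with singleton uncertainty sets, gives $J_1^\sigma(C)\ge L^\sigma-m\bar r\sqrt T/4$. Minimizing over $\sigma$ completes the proof. ∎

The large scale gap does not come from an adversary who reacts in every period. Suppose that nature must instead fix one vector per season in advance, and that the firm may learn from its sales. The firm's best guarantee then lies between $J$ and $F$. The informed firm's guarantee lies between $U$ and $L$, because the minimum of $L^\sigma$ is attained by a scenario that is constant within seasons. The limiting ratio is again $F/L$.

Each $H^k$ is a minimum of convex functions, and it need not be convex. The next result shows that this is the source of the gap.

**Corollary 5.3 (When is a Forecast Valuable at Large Scale?).** *If $K=1$, or if $H^2,\dots,H^K$ are convex on $D$, then $F=L$. Conversely, let $m=1$, and suppose that the function $H$ of a set $\mathcal V$ is not convex on $D$. Then $F<L$ in some two-season instance in which the first season has known parameters and the second has the set $\mathcal V$, extended by one product of sufficiently small weight.*

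*Proof.* In the first case, $G^2=\sum_{k\ge2}T_kH^k$, and (7) gives $F=L$. For the converse, choose $p\in(0,\bar r)$ with $\operatorname{vex}H(p)<H(p)$. Add a product with revenue $p$ and weight $\eta^3$ throughout $\mathcal V$. Let the first season bring a buyer for this product, and take $C=T_1=T_2=1$.

As $\eta\downarrow0$, the objective in (3) converges uniformly on $D$ to $\max\{\delta,p\}+H(\delta)$. Since $H$ is nonincreasing and 1-Lipschitz, the minimum is $p+H(p)$. On the other hand, the martingale that starts at $\delta^1=p$ and then attains $\operatorname{vex}H(p)$ has limiting objective $p+\operatorname{vex}H(p)$. Thus $F<L$ for small $\eta$. ∎

**Example 5.4 (Three Fares).** Let the fares be 1, 2 and 10, and let $C=T_1=T_2=s$. The first season brings buyers for the lowest fare. Each customer in the second season is either a buyer for the middle fare, or considers only the highest fare and buys it with probability $1/9$. Both types are limits of logit models. On $D=[0,10]$,
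$$H^2(\delta)=\min\{(2-\delta)^+,(10-\delta)/9\},\qquad\operatorname{vex}H^2(\delta)=\tfrac59(2-\delta)^+.$$
The minima in (3) and (7) are attained at $\delta=1$, giving $L=2s$ and $F=14s/9$. For large $s$, a forecast raises the guarantee by about 29%.

### 5.2 Dependence on the Numbers of Seasons and Resources

On a network, the firm may also be unsure which resources will be needed later. The following **nested instance** captures this difficulty. There are $m$ resources with capacity $c$. Fix integers $m=n_1>\dots>n_K\ge1$, and set $n_{K+1}=0$. Product $(j,k)$ uses only resource $j$ and has revenue $1/n_k$. Season $k$ has $cm$ periods. For every set $I$ of $n_k$ resources, its uncertainty set contains a buyer for $\{(j,k):j\in I\}$.

**Lemma 5.5.** *In the nested instance, $F\le c$ and $U\ge c\sum_{k=1}^K(1-n_{k+1}/n_k)$, up to errors that vanish as $\eta\downarrow0$.*

*Proof.* Let $I_1$ contain all resources, and let $I_{k+1}$ be a uniformly random subset of $I_k$ of size $n_{k+1}$. Then $\delta^k=\mathbf 1_{I_k}/n_k$ is a martingale in $D$ with $C\cdot\delta^K=c$. The buyer associated with $I_k$ shows that $H^k(\delta^k)=0$ in the limit. This gives the bound on $F$.

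Given a scenario, the informed firm plans backward from season $K$. In season $k$, it reserves $n_k-n_{k+1}$ new resources and assigns $c$ periods of that season to each. To see that this is possible, suppose that it has made $i<n_k-n_{k+1}$ of these reservations. Fewer than $n_k$ resources are reserved in total, so every buyer in the season accepts some unreserved resource. There are $c(m-i)$ unassigned periods and at most $m-i$ unreserved resources. Hence, some unreserved resource is acceptable in at least $c$ unassigned periods. The firm reserves it and offers only its product in those $c$ periods. Season $k$ then earns $c(n_k-n_{k+1})/n_k$. ∎

**Theorem 5.6 (Sharp Bounds for $K$ Seasons).** *The infimum of $F/L$ over instances with $K$ seasons is $1-(1-1/K)^K$ on a single leg, and it is $1/K$ over all networks.*

*Proof.* Corollary 5.3 covers $K=1$, so let $K\ge2$. Take an optimal martingale. Let $\delta^*$ be its coordinatewise maximum over the seasons, and let $\mu=\mathbb E[C\cdot\delta^K]$. Since each $H^k$ is nonnegative and nonincreasing, (3) gives
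$$\sum_kT_kH^k(\delta^k)\ge\sum_kT_kH^k(\delta^*)\ge(L-C\cdot\delta^*)^+.$$
Therefore,
$$F\ge\mu+\mathbb E(L-C\cdot\delta^*)^+.\tag{8}$$

*Networks.* Since $\delta^*\le\sum_k\delta^k$, inequality (8) gives $F\ge\mu+(L-K\mu)^+\ge L/K$. For sharpness, use the nested instance with $n_k=b^{K-k}$ for an integer $b\ge2$. By Lemma 5.5 and $U\le L$, the infimum is at most $1/\big(1+(K-1)(1-1/b)\big)$, which tends to $1/K$ as $b\to\infty$.

*Single leg.* We need the maximal inequality of Hill and Kertz (1983), and we include a short proof in our notation. Let $M_0=(1-1/K)^K$, and define
$$M_k=\max\big\{M_{k-1},\min\{1,C\delta^k/L\}\big\},\qquad q_k=1-M_{k-1}/M_k.$$
Then $q_k\ge0$ and $M_k-M_{k-1}\le q_kC\delta^k/L$. Since $M_K\le1$, the inequality between arithmetic and geometric means gives
$$\sum_kq_k\le K-K(M_0/M_K)^{1/K}\le1.$$
Each $q_k$ is determined by $\delta^1,\dots,\delta^k$, so $\mathbb E[q_k\delta^k]=\mathbb E[q_k\delta^K]$. It follows that $\mathbb EM_K\le M_0+\mu/L$. By (8),
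$$F/L\ge\mu/L+1-\mathbb EM_K\ge1-(1-1/K)^K.$$

For sharpness, use the fare ladder with $K$ steps, and take $C=T_1=\dots=T_K=1$. Scaling this instance does not change $F/L$. By (5), $L=1$. Let $\delta^1=p_1$. From $p_{k-1}$, let the martingale move to $p_k$ with probability $p_{k-1}/p_k$, and otherwise move to zero and stay there. Then $\delta^k=p_k$ with probability $p_1/p_k$. Since $H^k(p_k)=0$ and $H^k(0)=g_k$,
$$F\le p_1+\sum_{k=1}^Kg_k\Big(1-\frac{p_1}{p_k}\Big)=p_1+1-p_1\Big(1+\frac{K-1}K\Big)=1-(1-1/K)^K.\qquad∎$$

Our last theorem holds at finite capacities, for any number of seasons. Let $\rho(m,c)$ be the infimum of $J/U$ over all instances with $m$ resources, each of capacity $c$.

**Theorem 5.7 (Bounds for $m$ Resources).**

*(a) We have $\rho(m,1)=1/m$.*

*(b) For every $c\geq 1$ and $\theta\ge\max\{m,e\}$,*
$$\frac{1-m/\theta}{c\,(\theta^{1/c}-1)}\ \le\ \rho(m,c)\ \le\ \Big(\sum_{j=1}^m\frac1j\Big)^{-1}.$$
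*The left side is also a lower bound on $J/L$ whenever all capacities are at least $c$. In particular, $\rho(m,c)=(1+o(1))/\ln m$ as $m\to\infty$ and $c/\ln m\to\infty$.*

*Proof.* (a) Let $C=\mathbf 1$. For each $t$, let $w^t$ be the vector in (2) for $\Phi=J_{t+1}$ and $x=\mathbf 1$, and let $v_t$ minimize $h(v,w^t)$ over $\mathcal V_t$. For $x\in\{0,1\}^m$, define
$$\Phi_t(0)=0,\qquad\Phi_t(x)=J_t(\mathbf 1)+(\|x\|_1-1)\,J\quad\text{for }x\ne0.$$
Since $J\ge J_{t+1}(\mathbf 1)$, whenever $a_i\le x$ we have
$$\Phi_{t+1}(x)-\Phi_{t+1}(x-a_i)\ge J_{t+1}(\mathbf 1)\ge J_{t+1}(\mathbf 1)-J_{t+1}(\mathbf 1-a_i).$$
By (2) and Lemma 3.1, it follows that $\Gamma_{\{v_t\}}\Phi_{t+1}\le\Phi_t$. Backward induction gives $U\le\Phi_1(\mathbf 1)=mJ$.

For sharpness, give each resource two products, with revenues 1 and $m$, and take $T=m$. In every period, the uncertainty set contains one buyer for all the low fare products and, for each $j$, a buyer for the high fare product of resource $j$. Every scenario has either a high fare buyer or $m$ low fare buyers, so $U\ge m$. Against the robust firm, the adversary sends low fare buyers until some resource is sold, and then sends only high fare buyers for that resource. Thus $J\le1$.

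(b) The upper bound follows from $J\le F$ and Lemma 5.5 with $K=m$ and $n_k=m+1-k$.

For the lower bound, let $y_{tj}$ be the number of units of resource $j$ sold before period $t$, and set
$$\delta_{tj}=\frac L{C_j}\,\theta^{\,y_{tj}/C_j-1}.$$
Call a period *active* if no resource is exhausted when it starts. Offer the robust assortment for $\delta_t$ in active periods, and offer nothing otherwise. Against any adversary,
$$\mathbb E\sum_tR_t\ge\mathbb E\Big[\sum_t\delta_t\cdot A_t+\sum_{t\text{ active}}H_t(\delta_t)\Big].\tag{9}$$

Let $Z=C\cdot\delta_{T+1}$. If no resource is ever exhausted, then every period is active, and $\delta_t\le\delta_{T+1}$ gives $\sum_tH_t(\delta_t)\ge L-Z$ by (3). If some resource is exhausted, then $Z\ge L$. In both cases, the last sum in (9) is at least $(L-Z)^+$.

Let $\beta=c(\theta^{1/c}-1)$. This expression is nonincreasing in $c$, and it is at least $\ln\theta\ge1$. Summing a geometric series for each resource gives
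$$\sum_t\delta_t\cdot A_t=\sum_j\frac{C_j\delta_{T+1,j}-L/\theta}{C_j(\theta^{1/C_j}-1)}\ge\frac{Z-mL/\theta}\beta.$$
Since $(L-Z)^+\ge(L-Z)/\beta$, the right side of (9) is at least $L(1-m/\theta)/\beta$. This proves the bound on $J/L$, and hence the bound on $J/U$.

Finally, take $\theta=m\ln m$. If $m\to\infty$ and $c/\ln m\to\infty$, then $m/\theta\to0$ and $\beta=(1+o(1))\ln m$, so the two bounds agree asymptotically. ∎

In the hard network instances above, every product uses a single resource. Thus, parallel flights already attain the worst ratios in the last three rows of the table in Section 1.

## 6. Conclusions

The minimax equality of the static logit model fails when a firm must save capacity for customers whose preferences it does not know. We found the exact size of this failure on a single leg, characterized it at large scale on every network through martingale bid prices, and derived sharp bounds in terms of the numbers of seasons and resources.

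Two questions remain open. For $m,c\ge2$, we have not determined $\rho(m,c)$ exactly, and our bounds do not give its asymptotic value when $2\le c=O(\ln m)$. It would also be useful to know how the single leg constants improve when the ratio between the highest and lowest fares is bounded.

## A. Appendix: Proof of Lemma 5.2

We first note that each $J_t$ is nondecreasing in the inventory. Indeed, if $J_{t+1}$ is nondecreasing, then raising $x$ enlarges the family of feasible assortments in $\Gamma_{\mathcal V_t}J_{t+1}(x)$, and it does not lower the objective for any fixed $S$ and $v$.

For $x\in\mathbb Z^m$, let $x^+$ be its coordinatewise positive part, and define
$$\Phi_t(x)=J_t(x^+)-\bar r\sum_j(-x_j)^+.$$
The function $\Phi_{T+1}$ is the terminal reward of the overbooking problem. The Bellman operator of that problem maps $\Phi_{t+1}$ to the function whose value at $x$ is $\Phi_{t+1}(x)+h(\mathcal V_t,\tilde w)$, where
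$$\tilde w_i=r_i+\Phi_{t+1}(x-a_i)-\Phi_{t+1}(x).$$

If $a_i\le x^+$, then $\tilde w_i=r_i+J_{t+1}(x^+-a_i)-J_{t+1}(x^+)$. Otherwise, a sale of product $i$ raises the penalty by at least $\bar r$ and does not raise the $J_{t+1}$ term, so $\tilde w_i\le0$. Thus, $\tilde w$ has the same positive part as the vector in (2) for $J_{t+1}$ at inventory $x^+$. By Lemma 3.1,
$$\Phi_{t+1}(x)+h(\mathcal V_t,\tilde w)=\Phi_{t+1}(x)+J_t(x^+)-J_{t+1}(x^+)=\Phi_t(x).$$
The functions $\Phi_t$ therefore solve the Bellman equation of the overbooking problem, whose value is $\Phi_1(C)=J$. ∎
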